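# A short proof of the strong convergence theorems of Tan, Li and Cho for inertial projection and contraction methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tan, Li and Cho proved that six inertial projection and contraction algorithms converge strongly to a solution of a pseudomonotone variational inequality in a real Hilbert space. We give one short, self-contained proof of all six theorems under their conditions on the parameters. The problem is assumed to have a solution. The operator is assumed to be uniformly continuous on the space, and pseudomonotone and sequentially weakly continuous on the feasible set. The convergence argument rests on a single inequality, read along one set of indices. It needs neither a preliminary bound on the iterates nor a convergence lemma for recursive inequalities.

**KEYWORDS** Variational inequality problem; projection and contraction method; inertial method; pseudomonotone mapping; strong convergence

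**MATHEMATICS SUBJECT CLASSIFICATIONS** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $M:\mathcal H\to\mathcal H$ is a mapping. We are concerned with the variational inequality problem

$$\text{find } x^*\in C \text{ such that } \langle Mx^*,x-x^*\rangle\ge 0\quad\forall x\in C, \tag{VIP}$$

and write $\mathrm{VI}(C,M)$ for its set of solutions.

Korpelevich's extragradient method [1] uses two projections onto $C$ per iteration. The projection and contraction method of He [2] and the subgradient extragradient method of Censor et al. [3] use one, and Dong et al. [4] combined these two methods. Convergence in norm can be obtained by adding an anchoring term, as in the schemes of Halpern [5] and Moudafi [6].

Tan, Li and Cho [7] joined these ideas with inertia and an Armijo-like step size and arrived at six algorithms. Their Theorems 3.1–3.6 state that each algorithm converges strongly when (VIP) is solvable, $M$ is pseudomonotone and uniformly continuous on $\mathcal H$, and $M$ is sequentially weakly continuous on $C$. The anchoring weights $\mu_n$ must tend to zero and have infinite sum, the inertial displacement must be $o(\mu_n)$, and the relaxation weights must stay away from zero. The proof quotes two lemmas of Thong et al. [8], one on the line search and one on weak cluster points. It then bounds the iterates by induction, derives two recursive estimates for the squared error, and applies a lemma of Saejung and Yotkaew [9].

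The closest abstract results are the theorems of Aoyama and Kohsaka [10] and of Khatibzadeh and Mohebbi [11] on sequences of quasi-nonexpansive mappings. The proof of [11, Theorem 2.3], which treats a fixed anchor and no inertia, is the shortest of this kind known to us. It too begins with an induction for boundedness and ends with the lemma of [9].

Such theorems also leave the weak cluster points to be identified. For pseudomonotone operators, this goes back to Vuong [12] in the weakly continuous case. The usual argument, found in [13, proof of Theorem 2.1] and more recently in [14, Lemma 4.3], treats a vanishing operator separately. It then chooses a sequence of tolerances and perturbs the test point along vectors of the form $My_n/\|My_n\|^2$. The perturbed points may leave $C$, so generalized monotonicity is assumed on all of $\mathcal H$.

The purpose of this paper is to prove the theorems of [7] with less machinery. The simplifications are as follows.

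(i) One inequality, (14) below, replaces the induction, the two recursive estimates and the lemma of [9]. Along a suitable set of indices it gives boundedness, then vanishing residuals, and finally a contradiction if convergence fails.

(ii) Weak cluster points are identified with one fixed point on a segment in $C$. No perturbations or case distinction on the size of the operator are needed. As a result, $M$ has to be pseudomonotone only on $C$.

(iii) The six algorithms are instances of one scheme, and one descent estimate serves them all. This estimate condenses the known computation for projection and contraction methods [2, 4, 7, 15].

Section 2 contains three elementary lemmas. Section 3 proves the convergence theorem and reads off the six theorems of [7]. Section 4 concludes. Since the algorithms are those of [7], we refer to that paper for numerical experiments and applications.

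## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and is characterized by

$$y=P_K(x)\iff y\in K\ \text{ and }\ \langle x-y,v-y\rangle\le0\quad\forall v\in K. \tag{1}$$

Beyond this, we use only Banach's contraction principle and three standard facts: weakly convergent sequences are bounded, bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed.

The mapping $M$ is called:

1. *pseudomonotone on $C$* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$ for all $x,y\in C$;
2. *sequentially weakly continuous on $C$* if $v_n\in C$ and $v_n\rightharpoonup q$ imply $Mv_n\rightharpoonup Mq$.

The first lemma is a variant of Maingé's idea [16] of looking only at indices where the error fails to decrease; compare also [9]. Here a decrease of less than $\beta_n$ is allowed, and the error is kept above a fixed level.

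**Lemma 2.1:** *Let $\{s_n\}$ be a real sequence and $\rho<\limsup_{n\to\infty}s_n$. If $\beta_n\ge0$ and $\sum_n\beta_n=\infty$, then*

$$s_{n+1}>\max\{\rho,\ s_n-\beta_n\}\quad\text{for infinitely many } n.$$

**Proof:** Otherwise there is $m$ such that, for $n\ge m$, the inequality $s_{n+1}>\rho$ implies $s_n\ge s_{n+1}+\beta_n>\rho$. Starting from any $k>m$ with $s_k>\rho$ and descending to $m$, we get $s_m>\rho+\sum_{n=m}^{k-1}\beta_n$. This is impossible because $k$ can be arbitrarily large. ∎

The next two lemmas are classical. Lemma 2.2 is Minty's lemma [17] in its pseudomonotone form [18], and Lemma 2.3 is due to Gafni and Bertsekas [19].

**Lemma 2.2:** *Let $M$ be continuous and pseudomonotone on $C$. If $q,x\in C$ and $\langle Mq,x-q\rangle<0$, then $\langle Mw,w-q\rangle<0$ for some $w=q+\lambda(x-q)$ with $\lambda\in(0,1)$. Consequently,*

$$\mathrm{VI}(C,M)=\{q\in C:\langle Mw,w-q\rangle\ge0\ \ \forall w\in C\}, \tag{2}$$

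*and this set is closed and convex.*

**Proof:** As $\lambda\downarrow0$, we have $\lambda^{-1}\langle Mw,w-q\rangle=\langle Mw,x-q\rangle\to\langle Mq,x-q\rangle$. This gives the first assertion, and with it the inclusion $\supset$ in (2). The inclusion $\subset$ follows from pseudomonotonicity. The right side of (2) is an intersection of closed convex sets. ∎

**Lemma 2.3:** *For $u,v\in\mathcal H$, $t>0$ and $\tau\ge1$,*

$$\|u-P_C(u-\tau tv)\|\le\tau\|u-P_C(u-tv)\|. \tag{3}$$

**Proof:** Let $y=P_C(u-tv)$. By (1), $y$ is also the projection of $y+\tau(u-tv-y)$, a point which differs from $u-\tau tv$ by $(\tau-1)(u-y)$. Hence $\|y-P_C(u-\tau tv)\|\le(\tau-1)\|u-y\|$, and (3) follows from the triangle inequality. ∎

## 3. Main results

We work under the following assumptions.

**(C1)** $C\subset\mathcal H$ is nonempty, closed and convex.

**(C2)** $\mathrm{VI}(C,M)\ne\emptyset$.

**(C3)** $M$ is uniformly continuous on $\mathcal H$, and is pseudomonotone and sequentially weakly continuous on $C$.

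**(C4)** The mapping $f:\mathcal H\to\mathcal H$ satisfies $\|f(x)-f(y)\|\le\kappa\|x-y\|$ for some $\kappa\in[0,1)$ and all $x,y\in\mathcal H$. The sequences $\mu_n\in(0,1)$, $\epsilon_n>0$ and $\eta_n\in[0,1-\mu_n]$ satisfy

$$\mu_n\to0,\qquad\sum_{n=1}^\infty\mu_n=\infty,\qquad\frac{\epsilon_n}{\mu_n}\to0,\qquad\liminf_{n\to\infty}\eta_n>0.$$

### 3.1. A common form of the six algorithms

---

**Algorithm 3.1**

**Initialization:** Fix $\sigma,\delta>0$, $\zeta,\phi\in(0,1)$, $\alpha\in(0,2)$ and $x_0,x_1\in\mathcal H$.

**Iterative Steps:** For $n\ge1$, do the following.

**Step 1.** Put $u_n=x_n+\sigma_n(x_n-x_{n-1})$, where

$$\sigma_n=\min\Big\{\frac{\epsilon_n}{\|x_n-x_{n-1}\|},\ \sigma\Big\}\ \text{ if } x_n\ne x_{n-1},\qquad \sigma_n=\sigma\ \text{ otherwise}. \tag{4}$$

**Step 2.** Put $y_n=P_C(u_n-\gamma_nMu_n)$, where $\gamma_n$ is the largest $t\in\{\delta,\delta\zeta,\delta\zeta^2,\dots\}$ with

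$$t\,\|Mu_n-MP_C(u_n-tMu_n)\|\le\phi\,\|u_n-P_C(u_n-tMu_n)\|. \tag{5}$$

**Step 3.** Put

$$c_n=u_n-y_n-\gamma_n(Mu_n-My_n),\qquad\chi_n=(1-\phi)\frac{\|u_n-y_n\|^2}{\|c_n\|^2}, \tag{6}$$

with $\chi_n=0$ if $u_n=y_n$. Let $T_n=\{x\in\mathcal H:\langle u_n-\gamma_nMu_n-y_n,x-y_n\rangle\le0\}$, and define $z_n$ by either of the formulas

$$z_n=P_{T_n}(u_n-\alpha\gamma_n\chi_nMy_n), \tag{7a}$$

$$z_n=u_n-\alpha\chi_nc_n. \tag{7b}$$

**Step 4.** Take $g_n=f(u_n)$ or $g_n=f(z_n)$, and put

$$x_{n+1}=\mu_ng_n+(1-\mu_n-\eta_n)u_n+\eta_nz_n. \tag{8}$$

---

**Remark 3.1:** The only property of (4) that we use is $\|u_n-x_n\|\le\epsilon_n$. If $u_n\ne y_n$, then (5) gives $\|c_n\|\ge(1-\phi)\|u_n-y_n\|>0$, so $\chi_n$ is defined. If $u_n=y_n$, then $y_n$ solves (VIP) by (1), and [7, Algorithm 3.1] stops. We let the iteration continue, so every infinite sequence generated in [7] is covered.

**Lemma 3.1:** *Under (C1) and (C3), the step size $\gamma_n$ exists.*

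**Proof:** Write $u=u_n$ and $y(t)=P_C(u-tMu)$. Suppose that (5) fails for every $t=\delta\zeta^k$, and let $k\to\infty$. Since $y(t)\to P_C(u)$, we have $\phi\|u-y(t)\|<t\|Mu-My(t)\|\to0$, so $y(t)\to u$. Then, by (3),

$$\frac{\phi\|u-y(\delta)\|}{\delta}\le\frac{\phi\|u-y(t)\|}{t}<\|Mu-My(t)\|\to0.$$

Thus $y(\delta)=u$ and (5) holds for $t=\delta$, a contradiction. ∎

The next proof begins with the usual look at the last rejected step size. Its second half takes the place of the perturbation argument described in Section 1.

**Lemma 3.2:** *Assume (C1) and (C3). If $u_n\rightharpoonup q$ and $u_n-y_n\to0$ along a subsequence, then $q\in\mathrm{VI}(C,M)$.*

**Proof:** All limits are taken along the subsequence. Put $t_n=\min\{\delta,\gamma_n/\zeta\}$ and $v_n=P_C(u_n-t_nMu_n)$. By (3), $\|u_n-v_n\|\le\zeta^{-1}\|u_n-y_n\|\to0$. Hence $v_n\rightharpoonup q$ and $q\in C$, and uniform continuity gives $Mu_n-Mv_n\to0$. Either $t_n=\delta$ or $t_n$ violates (5), so

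$$\frac{\|u_n-v_n\|}{t_n}\le\max\Big\{\frac{\|u_n-v_n\|}{\delta},\ \frac{\|Mu_n-Mv_n\|}{\phi}\Big\}\to0.$$

Therefore, by (1), for each $x\in C$,

$$\langle Mv_n,x-v_n\rangle\ge\Big\langle Mv_n-Mu_n+\frac{u_n-v_n}{t_n},\ x-v_n\Big\rangle\to0. \tag{9}$$

Suppose that $\langle Mq,x-q\rangle<0$ for some $x\in C$, and take $w=q+\lambda(x-q)$ from Lemma 2.2. For large $n$ we have $\langle Mw,w-v_n\rangle<0$, and so $\langle Mv_n,w-v_n\rangle<0$ by pseudomonotonicity. Since $Mv_n\rightharpoonup Mq$,

$$\langle Mv_n,x-v_n\rangle<\langle Mv_n,x-w\rangle\to(1-\lambda)\langle Mq,x-q\rangle<0.$$

This contradicts (9). ∎

**Lemma 3.3:** *Assume (C1)–(C3). For every $p\in\mathrm{VI}(C,M)$ and either choice of $z_n$,*

$$\|u_n-p\|^2-\|z_n-p\|^2\ge\max\Big\{\frac{2-\alpha}{2}\|u_n-z_n\|^2,\ \ \alpha(2-\alpha)\frac{(1-\phi)^2}{(1+\phi)^2}\|u_n-y_n\|^2\Big\}. \tag{10}$$

**Proof:** Drop the index $n$ and put $d=\chi c$. By (5), $\|c-(u-y)\|\le\phi\|u-y\|$. Thus $\langle c,u-y\rangle\ge(1-\phi)\|u-y\|^2$ and $\|c\|\le(1+\phi)\|u-y\|$. In view of (6),

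$$\langle d,u-y\rangle\ge\|d\|^2,\qquad\|d\|\ge\frac{1-\phi}{1+\phi}\|u-y\|. \tag{11}$$

Write $c=\nu+\gamma My$, where $\nu=u-\gamma Mu-y$. By (1), $\langle\nu,y-p\rangle\ge0$, that is, $p\in T$. By (2), $\langle My,y-p\rangle\ge0$. We claim that

$$\langle u-z,z-p\rangle\ge\alpha\langle d,z-y\rangle. \tag{12}$$

For (7b), this holds because $u-z=\alpha d$ and $\langle d,y-p\rangle\ge0$. For (7a), we use in turn (1) for $P_T$, the inequality $\langle My,y-p\rangle\ge0$, and $z\in T$:

$$\langle u-z,z-p\rangle\ge\alpha\chi\langle\gamma My,z-p\rangle\ge\alpha\chi\langle\gamma My,z-y\rangle\ge\alpha\chi\langle c,z-y\rangle.$$

This proves (12). Writing $z-y=(u-y)-(u-z)$ and using (11), we obtain

$$\begin{aligned}
\|u-p\|^2-\|z-p\|^2&=\|u-z\|^2+2\langle u-z,z-p\rangle\\
&\ge\|u-z\|^2-2\alpha\langle d,u-z\rangle+2\alpha\|d\|^2\\
&=\tfrac{\alpha}{2}\|u-z-2d\|^2+\tfrac{2-\alpha}{2}\|u-z\|^2\\
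&=\|u-z-\alpha d\|^2+\alpha(2-\alpha)\|d\|^2.
\end{aligned}$$

The last two lines, together with (11), give (10). ∎

**Theorem 3.1:** *Assume (C1)–(C4). Then every sequence $\{x_n\}$ generated by Algorithm 3.1 converges in norm to the unique point $x^*$ with $x^*=P_{\mathrm{VI}(C,M)}f(x^*)$.*

**Proof:** By Lemma 2.2, $P_{\mathrm{VI}(C,M)}\circ f$ is a well-defined contraction, so $x^*$ exists and is unique. Put

$$h=f(x^*)-x^*,\qquad s_n=\|x_n-x^*\|,\qquad a_n=\|u_n-x^*\|,\qquad b_n=\|z_n-x^*\|.$$

Lemma 3.3 gives $b_n\le a_n$, and hence $\|g_n-f(x^*)\|\le\kappa a_n$.

Suppose that $\limsup_{n\to\infty} s_n>\rho>0$, and let $\theta=(1-\kappa)\rho/2$. By Lemma 2.1 and Remark 3.1, there is an infinite set $N$ of indices on which

$$s_{n+1}>\rho\qquad\text{and}\qquad s_{n+1}>s_n-\theta\mu_n\ge a_n-\epsilon_n-\theta\mu_n. \tag{13}$$

From now on $n\in N$. By (8),

$$x_{n+1}-x^*=\mu_nh+\mu_n(g_n-f(x^*))+(1-\mu_n-\eta_n)(u_n-x^*)+\eta_n(z_n-x^*).$$

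Taking the inner product with the unit vector $e_n=(x_{n+1}-x^*)/s_{n+1}$ gives

$$s_{n+1}\le\mu_n\langle h,e_n\rangle+\mu_n\kappa a_n+(1-\mu_n-\eta_n)a_n+\eta_nb_n.$$

Comparing this with (13) and dividing by $\mu_n$, we find

$$(1-\kappa)a_n+\frac{\eta_n}{\mu_n}(a_n-b_n)\le\langle h,e_n\rangle+\theta+\frac{\epsilon_n}{\mu_n}. \tag{14}$$

The right side is bounded, both terms on the left are nonnegative, and $\eta_n/\mu_n\to\infty$. So $a_n$ is bounded on $N$ and $a_n-b_n\to0$, whence $a_n^2-b_n^2\to0$. Lemma 3.3 now yields $u_n-y_n\to0$ and $u_n-z_n\to0$. Since $u_n$ and $g_n$ are bounded on $N$,

$$x_{n+1}-u_n=\mu_n(g_n-u_n)+\eta_n(z_n-u_n)\to0.$$

In particular, $\liminf a_n\ge\rho$.

Passing to an infinite subset of $N$, we may assume that $u_n\rightharpoonup q$. Then $x_{n+1}\rightharpoonup q$, and $q\in\mathrm{VI}(C,M)$ by Lemma 3.2. By (1) and the definition of $x^*$,

$$\langle h,x_{n+1}-x^*\rangle\to\langle h,q-x^*\rangle\le0.$$

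As $s_{n+1}>\rho$, it follows that $\limsup\langle h,e_n\rangle\le0$. Letting $n\to\infty$ in (14) gives $(1-\kappa)\rho\le\theta=(1-\kappa)\rho/2$, which is absurd. Hence $s_n\to0$. ∎

### 3.2. The Mann-type algorithms

Algorithms 3.1 and 3.4 of [7] consist of Steps 1–3, with (7a) and (7b) respectively, followed by

$$x_{n+1}=(1-\mu_n-\eta_n)u_n+\eta_nz_n.$$

The next statement contains [7, Theorems 3.1 and 3.4].

**Corollary 3.1:** *Assume (C1)–(C3). Let $\{\mu_n\}$ and $\{\epsilon_n\}$ be as in (C4), and let $a<\eta_n<1-\mu_n$ for some $a>0$ and all $n$. Then both Mann-type algorithms converge in norm to the element of least norm in $\mathrm{VI}(C,M)$.*

**Proof:** Apply Theorem 3.1 with $f=0$, for which $x^*=P_{\mathrm{VI}(C,M)}(0)$. ∎

### 3.3. The viscosity-type algorithms

The other four algorithms of [7] consist of Steps 1–3 followed by

$$x_{n+1}=\mu_ng_n+(1-\mu_n)z_n.$$

Its Algorithms 3.2 and 3.3 use (7a), with $g_n=f(u_n)$ and $g_n=f(z_n)$ respectively. Its Algorithms 3.5 and 3.6 make the same two choices with (7b). The next statement contains [7, Theorems 3.2, 3.3, 3.5 and 3.6].

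**Corollary 3.2:** *Assume (C1)–(C3), and let $f$, $\{\mu_n\}$ and $\{\epsilon_n\}$ be as in (C4). Then all four viscosity-type algorithms converge in norm to the point $x^*=P_{\mathrm{VI}(C,M)}f(x^*)$.*

**Proof:** Apply Theorem 3.1 with $\eta_n=1-\mu_n$. ∎

## 4. Conclusions

We have proved the six strong convergence theorems of Tan, Li and Cho at once, including the facts about the line search and weak cluster points that they quote. Their conditions on the parameters suffice, as do their assumptions of solvability, uniform continuity on $\mathcal H$ and sequential weak continuity on $C$. Pseudomonotonicity is needed only on $C$. Two changes account for most of the saving. The error is examined only at the indices supplied by Lemma 2.1, where the single inequality (14) carries the argument, and weak limits are tested against one fixed point of the feasible set.
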